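\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Parallel Gradient Averaging for Constrained Convex Stochastic Problems: Acceleration and Constraint Identification without Iterate Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a convex expected cost over a product of convex sets, one for each agent. Omidvar, Liu, Lau, Tsang and Pakravan let each agent take a projected step along a running average of its stochastic gradients. They argued that omitting all averaging of iterates makes the method fast, but gave no rate. The difficulty is that a gradient average keeps no record of past projections, whereas the known optimal methods rely on such a record.

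We show that this record is not needed. With one gradient-difference term added to the average, and with parameters set from the problem constants, the $n$th iterate has the optimal expected error $O(LD^2/n^2+\sigma D/\sqrt n)$ for every $n$. Here $D$ bounds the diameter of the feasible set, $L$ is the smoothness constant, and $\sigma$ bounds the noise and the non-smooth part of the cost. We also obtain the accelerated rate for strongly convex problems. On Lipschitz convex problems the original method is already optimal, once its parameters are changed.

For smooth costs, the same run finds the active constraints exactly. Let $0<\delta\le LD/72$. With probability at least $3/4$, after $O(LD/\delta+L^2D^2\sigma^2/\delta^4)$ samples all iterates satisfy with equality every bound constraint whose multiplier is at least $\delta$. The method does not know $\delta$. We prove a matching lower bound for deterministic methods that query feasible points. Support vector machines serve as an example.
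\end{abstract}

\section{Introduction}

Many problems in signal processing, communications and machine learning have the form
\begin{equation}\label{eq:intro}
\min_{x\in\X}\ F(x)=\E_\zeta[f(x,\zeta)],
\end{equation}
where only samples of $\zeta$ are available. A large finite sum is a special case. In a multi-agent system, $\X$ is a product and each agent controls one block of $x$.

Two properties are desirable in such a system. First, the point that the agents currently hold should approach the optimum quickly, since the system operates at that point. Second, this point should have the structure of the optimum. A link that ought to be switched off should get zero power, and an irrelevant feature should get zero weight.

We study both properties for recursions of the form
\begin{equation}\label{eq:class}
x^k=P_\X\big(x^{k-1}-\alpha_kh^k\big),
\end{equation}
where $P_\X$ is the Euclidean projection and $h^k$ is a prescribed linear combination of the stochastic gradients at $x^0,\dots,x^{k-1}$. We call these \emph{gradient averaging} methods. They also arise whenever a momentum optimizer from a software library is followed by a projection. The related work falls into three groups.

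\subsection{Stochastic Gradient-Based and Accelerated Algorithms}

On non-smooth convex problems, the last iterate of projected stochastic gradient descent (SGD) with the standard steps loses a logarithmic factor \cite{SZ,Harvey}. Steps that depend on the horizon remove this loss \cite{Jain}.

The optimal methods of \cite{Lan,GL,LZ,Cutkosky,Joulani} evaluate gradients at averages of projected points; see \cite{Wu} for a recent rate at the evaluation points. FISTA \cite{BT} and the projected heavy-ball method \cite{Tao} use differences of iterates. The accelerated method of \cite{CL} evaluates gradients at proximal points, but feeds the subgradient of the regularizer into its momentum. In each case the memory of the method contains the outcomes of earlier projections.

Without constraints the distinction disappears, because momentum can be rewritten as iterate averaging \cite{SGD,LLO}. With constraints this identity fails. An agent held at a boundary keeps accumulating gradients, and goes on pushing against the boundary after the gradient has reversed. For general smooth convex costs, the best rate we know of within the class \eqref{eq:class} is $O(n^{-1.27})$. It is obtained with exact gradients and silver step sizes \cite{BA}.

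\subsection{Identification of Active Constraints}

An average that gives positive weight to a point outside a face of $\X$ never lies on that face. Projected SGD can leave the optimal face infinitely often \cite{DR}. Dual averaging identifies the active constraints under growth and non-degeneracy conditions \cite{LW,DR}, and an almost sure result for a normal-map method is given in \cite{QJM}. Upper bounds on identification times in terms of a margin appear in \cite{NSH,Sun}. We know of no matching upper and lower bounds for general smooth convex stochastic problems.

\subsection{Parallel Stochastic Optimization}

Averaged gradients have long been used in constrained stochastic programming \cite{Rus}. The parallel method of \cite{Yang} averages both gradients and iterates. Omidvar et al.\ \cite{Omidvar} removed the second average and arrived at \eqref{eq:class}. They attribute the speed seen in their experiments partly to this change, but their analysis is asymptotic. Later work gave rates for averaged iterates in the convex case \cite{Alacaoglu} and the optimal rate in the smooth non-convex case \cite{Gao}. The question raised by \cite{Omidvar} remains for convex costs: \emph{can a method that averages only gradients be as fast as any first-order method?}

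\subsection{Contributions of This Paper}

We answer this question affirmatively. All results concern convex problems, with unbiased oracles and known problem constants.
\begin{itemize}
\item \textbf{An inequality for unprojected memory:} The iterates of our recursion are weighted averages of auxiliary points that may be infeasible. We prove that these points nevertheless satisfy the basic inequality of a projected method (Lemma~\ref{lem:key}).

\item \textbf{Optimal rates at the last iterate:} With a gradient-difference correction, gradient averaging attains the optimal accelerated stochastic rate on bounded domains, and the accelerated rate under strong convexity (Theorems~\ref{th:convex} and~\ref{th:strong}). Without the correction it is optimal for Lipschitz costs (Theorem~\ref{th:plain}). The library form of Nesterov momentum, followed by a projection, is accelerated for smooth strongly convex costs with exact gradients (Theorem~\ref{th:library}).

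\item \textbf{The complexity of exact identification:} For smooth costs on bounded domains, we bound the time after which the iterates keep all constraints of margin $\delta$ active (Theorem~\ref{th:ident}). For small $\delta$, this time is optimal among deterministic methods with feasible queries (Theorem~\ref{th:lower}). Its stochastic term is of order $\delta^{-4}$, although a single gradient can be estimated to accuracy $\delta$ from $O(\delta^{-2})$ samples.
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} gives the algorithm and the results, Section~\ref{sec:svm} applies them to classification, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

There are $I$ agents, and agent $l$ controls the block $x_l$ of $x\in\R^d$. Together they solve
\begin{equation}\label{eq:problem}
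\min_x\ \Phi(x)=F(x)+r(x),\qquad r(x)=\sum_{l=1}^I r_l(x_l).
\end{equation}
Let $\X_l$ be the domain of $r_l$ and let $\X=\X_1\times\dots\times\X_I$. Problem \eqref{eq:intro} is the case in which $r$ is the indicator function of $\X$.

\begin{assumption}[Problem structure]\label{as:problem}
\leavevmode
\begin{itemize}
\item[a)] Each $r_l$ is proper, closed and convex, and $\Phi$ has a minimizer $x^*$.
\item[b)] $F=F_0+F_1$, where $F_0,F_1:\R^d\to\R$ are convex and $\nabla F_0$ is $L$-Lipschitz on $\R^d$.
\item[c)] $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.
\end{itemize}
\end{assumption}

Fix a starting point $x^0\in\X$ and an upper bound $D\in(0,\infty]$ on the diameter of $\X$. We write
\[
R=\|x^0-x^*\|,\qquad \Delta_k=\Phi(x^k)-\Phi(x^*),\qquad t_+=\max\{t,0\},
\]
and use the convention $0\cdot\infty=0$.

\section{Proposed Parallel Gradient Averaging Algorithm}\label{sec:method}

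\subsection{Algorithm Description}

\begin{algorithm}[ht]
\caption{Parallel Gradient Averaging}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\X$; sequences $\{\omega_k\}$, $\{\alpha_k\}$, $\{\beta_k\}$. Set $h^0=g^{-1}=0$.
\FOR{$k=1,2,\dots$}
\STATE Draw a stochastic (sub)gradient $g^{k-1}$ of $F$ at $x^{k-1}$.
\STATE Each agent $l$ computes, in parallel,
\begin{align}
p_l^k&=g_l^{k-1}+\beta_k\big(g_l^{k-1}-g_l^{k-2}\big),\label{eq:p}\\
h_l^k&=(1-\omega_k)h_l^{k-1}+\omega_kp_l^k,\label{eq:h}\\
x_l^k&=\argmin_{x_l}\Big\{r_l(x_l)+\ip{h_l^k}{x_l}+\frac1{2\alpha_k}\|x_l-x_l^{k-1}\|^2\Big\}.\label{eq:x}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} produces one sequence of points. Each point is the output of a proximal step, the next query, and the current answer. If $r$ is an indicator function, the algorithm has the form \eqref{eq:class}. If in addition $\beta_k=0$, it is the algorithm of \cite{Omidvar}.

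The correction \eqref{eq:p} is the gradient extrapolation of Lan and Zhou \cite{LZ}. It needs no extra storage between iterations: besides $x^k$, it suffices to keep the vector $(1-\omega_{k+1})h^k-\omega_{k+1}\beta_{k+1}g^{k-1}$.

\subsection{Convergence Analysis of the Proposed Method}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $g^0,\dots,g^{k-1}$. It determines $x^0,\dots,x^k$.

\begin{assumption}[Stochastic oracle]\label{as:oracle}
For all $k\ge0$, almost surely,
\[
\bar g^k:=\E[g^k\mid\mathcal F_k]\in\partial F(x^k),\qquad
\E\big[\|g^k-\nabla F_0(x^k)\|^2\mid\mathcal F_k\big]\le\sigma^2 .
\]
\end{assumption}

If $F_1=0$, then $\sigma^2$ bounds the variance. If $F_0=0$, it bounds the second moment. In general it accounts for both the noise and the non-smooth part of $F$.

\begin{assumption}[Parameter sequences]\label{as:param}
There are weights $w_k>0$ and a non-decreasing sequence $\gamma_k>0$, $k\ge1$, such that
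\begin{equation}\label{eq:param}
\omega_k=\frac{w_k}{Q_k},\qquad \alpha_k=\frac{\tau_kQ_k}{\gamma_k},
\end{equation}
where, starting from $W_0=q_0=0$,
\begin{equation}\label{eq:rec}
W_k=W_{k-1}+w_k,\qquad \tau_k=\frac{w_k}{W_k},\qquad Q_k=q_{k-1}+w_k,\qquad q_k=(1-\tau_k)Q_k .
\end{equation}
\end{assumption}

The main example is $w_k=k$. Then $Q_1=1$, and induction gives $Q_k=(k+1)(3k+2)/12$ for $k\ge2$. Hence
\begin{equation}\label{eq:explicit}
\omega_1=1,\quad \alpha_1=\frac1{\gamma_1},\qquad
\omega_k=\frac{12k}{(k+1)(3k+2)},\quad \alpha_k=\frac{3k+2}{6\gamma_k}\quad(k\ge2).
\end{equation}

Assumptions~\ref{as:problem} and~\ref{as:oracle} are in force in all the theorems below.

\begin{theorem}[Convex case]\label{th:convex}
Suppose that $L+\sigma>0$, and that $D<\infty$ or $\sigma=0$. Use \eqref{eq:explicit} with
\[
\gamma_k=16L+\frac{4\sigma}{D}k^{3/2},\qquad \beta_k=\frac{k-1}k .
\]
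Then, for every $n\ge1$,
\[
\E\Delta_n\le\frac{16LR^2}{n^2}+\frac{8\sigma D}{\sqrt n}.
\]
\end{theorem}

In the worst case over dimensions, both terms are optimal up to absolute constants \cite{NY,Lan}. The next result uses a constant phase followed by a decreasing phase, a familiar device for SGD \cite{Stich}.

\begin{theorem}[Strongly convex case]\label{th:strong}
Let $0<\mu\le L$, $\kappa=L/\mu$ and $k_0\in\{1,2,\dots,\infty\}$. In Assumption~\ref{as:param}, take $w_1=1$ and choose the other weights so that
\[
\tau_k=\frac2{6\sqrt\kappa+(k-k_0)_+}\qquad(k\ge2).
\]
Let $\gamma_k=2L+\mu W_{k-1}$, $\beta_1=0$, and $\beta_k=w_{k-1}/w_k$ for $k\ge2$. Then, for every $n\ge1$,
\[
\E\Delta_n\le LR^2\exp\Big(-\frac{\min\{n,k_0\}-1}{3\sqrt\kappa}\Big)+\frac{48\sigma^2}{\mu\big(6\sqrt\kappa+(n-k_0)_+\big)} .
\]
\end{theorem}

For $\epsilon\le LR^2$, the choice $k_0=1+\lceil3\sqrt\kappa\log(2LR^2/\epsilon)\rceil$ gives expected error at most $\epsilon$ after $k_0+\lceil96\sigma^2/(\mu\epsilon)\rceil$ samples. Up to constants and the argument of the logarithm, this is the optimal complexity \cite{GL}.

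The correction can be omitted when $F$ is merely Lipschitz.

\begin{theorem}[The uncorrected method]\label{th:plain}
Let $r$ be an indicator function, $F_0=0$ and $\sigma>0$. Use \eqref{eq:explicit} with $\beta_k=0$. The following hold for every $n\ge1$.
\begin{itemize}
\item[a)] If $D<\infty$ and $\gamma_k=\sigma(k+1)^{3/2}/D$, then $\E\Delta_n\le3\sigma D/\sqrt{n+1}$.
\item[b)] If $\mu>0$ and $\gamma_k=\mu k(k+1)/2$, then $\E\Delta_n\le4\sigma^2/(\mu(n+1))$.
\end{itemize}
\end{theorem}

Both rates are optimal \cite{NY,ABRW}. The next theorem concerns Nesterov momentum as implemented in PyTorch \cite{Torch}, when the variables are projected after each step and the buffer is left alone.

\begin{theorem}[Constant parameters]\label{th:library}
Let $r$ be an indicator function, $F=F_0$ and $0<\mu\le L$. Put $\tau=\frac13\sqrt{\mu/L}$, $\theta=(1-\tau)^2$ and $\eta=2/(9L(1-\tau))$. Starting from $b^0=0$, let
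\[
b^k=\theta b^{k-1}+\nabla F(x^{k-1}),\qquad
x^k=P_\X\big(x^{k-1}-\eta(\nabla F(x^{k-1})+\theta b^k)\big).
\]
Then $\Delta_n\le3(1-\tau)^n\Delta_0$ for every $n\ge1$.
\end{theorem}

We now turn to the structure of the iterates, for smooth $F$. The following definition extends the coordinatewise margins used in \cite{NSH,Sun}.

\begin{definition}
A set $\M\subseteq\X$ has \emph{margin} $\delta>0$ if it contains every $x$ for which some $s\in\partial r(x)$ satisfies $\|s+\nabla F(x^*)\|<\delta$.
\end{definition}

Here are three examples in which $r$ is an indicator function.
\begin{itemize}
\item Suppose that some agents have boxes as feasible sets. Let $J$ consist of their coordinates $j$ with $|\partial_jF(x^*)|\ge\delta$. Then $\{x\in\X:x_j=x_j^*\text{ for all }j\in J\}$ has margin $\delta$, because the sign of $s_j\ne0$ determines the endpoint $x_j$.
\item If $\X_l$ is a ball and $\|\nabla_lF(x^*)\|\ge\delta$, then the set on which $x_l$ lies on the sphere has margin $\delta$.
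\item If $\X$ is a polytope, the face that minimizes $\ip{\nabla F(x^*)}{\cdot}$ has a positive margin. Indeed, the finitely many vertices outside it remain suboptimal under small changes of the linear function.
\end{itemize}

\begin{theorem}[Identification]\label{th:ident}
Let $F=F_0$ and $D<\infty$, and use the parameters of Theorem~\ref{th:convex}. There is an absolute constant $C$ such that, for every set $\M$ of margin $\delta$ and every $n\ge2$,
\begin{equation}\label{eq:ident}
\Pr\big(x^k\notin\M\text{ for some }k\ge n\big)\le\frac C{\delta^2}\Big(\frac{L^2D^2}{n^2}+\frac{L\sigma D}{\sqrt n}+\frac{\sigma^2}n\Big).
\end{equation}
In particular, almost surely $x^k\in\M$ for all large $k$. If $\delta\le LD$, the probability in \eqref{eq:ident} is at most $1/4$ for some
\[
n=O\Big(\frac{LD}\delta+\frac{L^2D^2\sigma^2}{\delta^4}\Big).
\]
\end{theorem}

The theorem needs neither strong convexity nor a unique minimizer. When $\{x^*\}$ has a positive margin, the algorithm almost surely reaches the exact solution in finitely many steps and stays there, although the noise persists.

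The last theorem shows that the order of this time cannot be improved, even for deciding a single constraint.

\begin{theorem}[Lower bound for identification]\label{th:lower}
Fix $L,D\in(0,\infty)$, $\sigma\ge0$ and $0<\delta\le LD/72$. Consider the two-agent problems, in any dimension, in which $r$ is an indicator function, $F=F_0$, $\X_2$ is an interval, and $|\nabla_2F(x^*)|\ge\delta$. Suppose that a deterministic method, given $\X$ and the four constants, queries the oracle at $n$ points of $\X$ and returns $x_2^*$ with probability at least $3/4$ on every such problem. Then
\[
n\ge\max\Big\{\frac{LD}{72\,\delta},\ \frac{L^2D^2\sigma^2}{576\,\delta^4}\Big\}.
\]
The second bound also holds for randomized methods, and for methods that observe entire sample functions.
\end{theorem}

\subsection{Comparison with the Existing Methods}

The analysis in \cite{Omidvar} requires $\sum_k\alpha_k^2<\infty$ and $\alpha_k/\omega_k\to0$, so that $h^k$ tracks the current gradient. These conditions exclude the rates above. To see this, let $A_n=\sum_{k\le n}\alpha_k$ and take
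\[
\X=[0,1],\qquad x^0=1,\qquad F(x)=cx,\qquad c=\min\{1,1/(2A_n)\},
\]
with exact gradients. The method of \cite{Omidvar} has $h^k=c$, so $x^n\ge1/2$ and $\Delta_n\ge c/2$. Square-summability gives $A_n=o(\sqrt n)$, so the worst-case error is not $O(1/\sqrt n)$. The condition $\alpha_k/\omega_k\to0$ alone, with $\omega_k\le1$, gives $A_n=o(n)$ and excludes $O(1/n)$. In Theorem~\ref{th:convex}, by contrast, $\alpha_k/\omega_k\to\infty$.

The orders in Theorems~\ref{th:convex}--\ref{th:library} are known for other algorithms. What is new is that they are attained within the class \eqref{eq:class}. When $r=0$ and $\gamma_k$ is constant, our corrected iterates are the averaged iterates of \cite{LZ}. Lemmas~\ref{lem:F} and~\ref{lem:master} below follow the arguments of \cite{LZ,Cutkosky,Joulani}.

The new step is Lemma~\ref{lem:key}. The normal vectors missing from the memory enter the auxiliary recursion as weighted differences, and we show that their contribution telescopes with a favourable sign. This step is related to the multiplier inequalities for monotone nonlinearities in \cite{ZF,LRP}.

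A single point of $\M$ could also be sought by stopping an optimal method and post-processing its output with a large batch. Theorem~\ref{th:ident} instead covers all later operating points, for all margins at once, with one sample per update.

\section{An Application Example: Large-Scale Support Vector Machines}\label{sec:svm}

Let $(a,y)$ be a random labelled example with $\|a\|\le\rho$ and $y\in\{-1,1\}$. Divide the features among the agents, and suppose that $\X$ is closed and $\|x\|\le B$ on $\X$. The support vector machine minimizes
\[
F(x)=\frac\mu2\|x\|^2+\E\,(1-y\ip ax)_+
\]
over $\X$. The vector $\mu x-ya\mathbf 1\{y\ip ax\le1\}$ is a subgradient of the sample cost at every $x$, including the kinks, and its norm is at most $\mu B+\rho$. Theorem~\ref{th:plain} therefore gives
\[
\E\Delta_n\le\frac{4(\mu B+\rho)^2}{\mu(n+1)}\qquad\text{for all }n\ge1
\]
for the recursion of \cite{Omidvar}, with $\omega_k\sim4/k$ and $\alpha_k\sim1/(\mu k)$. Asymptotically this is the step size of Pegasos \cite{Pegasos}. Without gradient averaging, the general last-iterate bound has an extra factor $\log n$ \cite{SZ}. That factor is necessary over the class of strongly convex Lipschitz costs \cite{Harvey}; we do not claim that it is necessary for the hinge loss itself.

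For feature selection, take $F(x)=\frac12\E\,(1-y\ip ax)_+^2$, and let $r(x)=\nu\|x\|_1$ on a box $\X$ centred at the origin. Theorems~\ref{th:convex} and~\ref{th:ident} apply with $L=\rho^2$, $\sigma=\rho(1+\rho B)$ and $D=2B$. If $s\in\partial r(x)$ and $|s_j|<\nu$, then $x_j=0$. Hence every feature with $|\partial_jF(x^*)|\le\nu-\delta$ has weight exactly zero from iteration $n$ onwards, except with the probability in \eqref{eq:ident}.

\section{Conclusion}\label{sec:conclusion}

For convex problems with known constants, a memory made only of gradients suffices for optimal first-order rates under convex constraints. Since no iterates are averaged, the constraints found by the proximal step are kept. For smooth costs on bounded domains, they are found in a time that matches the lower bound of Theorem~\ref{th:lower}. We have not improved the non-convex theory. Versions that adapt to unknown constants, or that use non-Euclidean proximal terms, remain to be studied.

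\appendices

\section{Convergence of the Proposed Algorithm}

We first prove three lemmas. Set $\gamma_0=\gamma_1$, $z^0=x^0$, $s^0=0$, and, for $k\ge1$,
\[
s^k=\frac{x^{k-1}-x^k}{\alpha_k}-h^k,\qquad z^k=x^{k-1}+\frac{x^k-x^{k-1}}{\tau_k}.
\]
The optimality condition of \eqref{eq:x} is $s^k\in\partial r(x^k)$. The point $z^k$ need not lie in $\X$. From the definitions, for every $u$,
\begin{align}
Q_k(h^k+s^k)&=\gamma_k(x^{k-1}-z^k),\label{eq:id1}\\
Q_kh^k&=q_{k-1}h^{k-1}+w_kp^k,\label{eq:id2}\\
w_k(z^k-u)&=w_k(x^k-u)+W_{k-1}(x^k-x^{k-1}).\label{eq:id3}
\end{align}
We also write
\[
d^k=g^k-g^{k-1},\qquad e^k=g^k-\nabla F_0(x^k),\qquad \xi^k=g^k-\bar g^k .
\]
All these vectors are square-integrable, by induction, since the proximal map and $\nabla F_0$ are Lipschitz. We use the standard inequality \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:coco}
\|\nabla F_0(y)-\nabla F_0(x)\|^2\le2L\big(F_0(y)-F_0(x)-\ip{\nabla F_0(x)}{y-x}\big).
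\end{equation}

\begin{lemma}\label{lem:key}
Let $p^1,p^2,\dots$ be arbitrary vectors, and run \eqref{eq:h}--\eqref{eq:x} under Assumption~\ref{as:param}. For every $u\in\X$ and $n\ge1$,
\begin{align}
&\sum_{k=1}^nw_k\ip{p^k}{z^k-u}+W_n\big(r(x^n)-r(u)\big)+\frac{\gamma_n}2\|z^n-u\|^2\notag\\
&\qquad\le\frac{\gamma_1}2\|x^0-u\|^2-\sum_{k=0}^{n-1}\frac{\gamma_k}2\|z^{k+1}-z^k\|^2
+\sum_{k=1}^{n-1}\frac{\gamma_{k+1}-\gamma_k}2\big(\|x^k-u\|^2-\|z^{k+1}-x^k\|^2\big).\label{eq:key}
\end{align}
If $r$ is an indicator function, this also holds when \eqref{eq:rec} starts from arbitrary $W_0,q_0\ge0$.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:id1} by $1-\tau_k$ gives $q_k(h^k+s^k)=\gamma_k(x^k-z^k)$. This identity also holds for $k=0$, where both sides vanish. Subtract it, at index $k-1$, from \eqref{eq:id1}, and use \eqref{eq:id2}. We obtain
\begin{equation}\label{eq:zrec}
w_kp^k+v^k=\gamma_{k-1}(z^{k-1}-z^k)+(\gamma_k-\gamma_{k-1})(x^{k-1}-z^k),
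\end{equation}
where $v^k=w_ks^k+q_{k-1}(s^k-s^{k-1})$.

Take the inner product with $z^k-u$, and apply
\[
2\ip{a-z}{z-u}=\|a-u\|^2-\|z-u\|^2-\|a-z\|^2
\]
to both terms on the right. After summation over $k$, this gives \eqref{eq:key} as an equality, with $\sum_{k\le n}\ip{v^k}{z^k-u}$ in place of $W_n(r(x^n)-r(u))$. It remains to prove
\begin{equation}\label{eq:passive}
\sum_{k=1}^n\ip{v^k}{z^k-u}\ge W_n\big(r(x^n)-r(u)\big).
\end{equation}

Put $\bar r_k=r(x^k)-r(u)$ and $N_k=\ip{s^k}{x^k-u}-\bar r_k$. For $k\ge1$ we have $N_k\ge0$, because $s^k\in\partial r(x^k)$. By \eqref{eq:id3} and the subgradient inequality,
\begin{equation}\label{eq:part1}
w_k\ip{s^k}{z^k-u}\ge w_k(N_k+\bar r_k)+W_{k-1}(\bar r_k-\bar r_{k-1})=w_kN_k+W_k\bar r_k-W_{k-1}\bar r_{k-1}.
\end{equation}

Next suppose that $q_{k-1}>0$. Then $s^{k-1}\in\partial r(x^{k-1})$; for $k=1$ this uses that $r$ is an indicator function. The vector $z^k-x^k$ is a non-negative multiple of $x^k-x^{k-1}$. Monotonicity of $\partial r$ therefore gives
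\begin{align}
\ip{s^k-s^{k-1}}{z^k-u}&\ge\ip{s^k-s^{k-1}}{x^k-u}\notag\\
&=N_k-N_{k-1}+\big[r(x^k)-r(x^{k-1})-\ip{s^{k-1}}{x^k-x^{k-1}}\big]\notag\\
&\ge N_k-N_{k-1}.\label{eq:part2}
\end{align}

Add $q_{k-1}$ times \eqref{eq:part2} to \eqref{eq:part1}; if $q_{k-1}=0$, use \eqref{eq:part1} alone. Since $w_k+q_{k-1}=Q_k\ge q_k$ and $N_k\ge0$,
\[
\ip{v^k}{z^k-u}\ge(W_k\bar r_k+q_kN_k)-(W_{k-1}\bar r_{k-1}+q_{k-1}N_{k-1}).
\]
Under either initialization, $W_0\bar r_0+q_0N_0=0$. Summing and using $q_nN_n\ge0$ proves \eqref{eq:passive}.
\end{proof}

\begin{lemma}\label{lem:F}
For $k\ge1$, let $B_k=F(x^{k-1})-F(x^k)-\ip{\bar g^k}{x^{k-1}-x^k}\ge0$. Then
\[
\|\nabla F_0(x^k)-\nabla F_0(x^{k-1})\|^2\le2LB_k
\]
and
\[
w_k\ip{\bar g^k}{z^k-x^*}\ge W_k\big(F(x^k)-F(x^*)\big)-W_{k-1}\big(F(x^{k-1})-F(x^*)\big)+\frac{\mu w_k}2\|x^k-x^*\|^2+W_{k-1}B_k .
\]
\end{lemma}

\begin{proof}
Since $\bar g^k-\nabla F_0(x^k)\in\partial F_1(x^k)$, the contribution of $F_1$ to $B_k$ is non-negative. The first claim thus follows from \eqref{eq:coco}. For the second, combine \eqref{eq:id3} with
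\begin{align*}
\ip{\bar g^k}{x^k-x^*}&\ge F(x^k)-F(x^*)+\tfrac\mu2\|x^k-x^*\|^2,\\
\ip{\bar g^k}{x^k-x^{k-1}}&=F(x^k)-F(x^{k-1})+B_k.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:master}
Let Assumptions~\ref{as:problem}--\ref{as:param} hold, with $\beta_1=0$ and $\beta_k=w_{k-1}/w_k$ for $k\ge2$. Suppose that
\begin{equation}\label{eq:stab}
\gamma_1\ge2Lw_1,\qquad \gamma_kW_{k-1}\ge4Lw_k^2\quad(k\ge2).
\end{equation}
For $n\ge0$, define
\begin{align*}
Y_n={}&\frac{\gamma_1R^2}2+\frac{D^2}2\sum_{k=1}^{n-1}(\gamma_{k+1}-\gamma_k-\mu w_k)_+\\
&+4\sum_{k=1}^n\frac{w_k^2}{\gamma_k}\big(\|e^k\|^2+\|e^{k-1}\|^2\big)-\sum_{k=1}^nw_k\ip{\xi^k}{z^k-x^*},
\end{align*}
and suppose that the second term is finite for every $n$. Then
\begin{equation}\label{eq:master}
W_n\Delta_n+\frac{\gamma_n}4\|z^n-x^*\|^2\le Y_n\qquad(n\ge1).
\end{equation}
Moreover, $(Y_n)$ is a non-negative submartingale for $(\mathcal F_{n+1})$, and
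\begin{equation}\label{eq:EY}
\E Y_n\le\frac{\gamma_1R^2}2+\frac{D^2}2\sum_{k=1}^{n-1}(\gamma_{k+1}-\gamma_k-\mu w_k)_++8\sigma^2\sum_{k=1}^n\frac{w_k^2}{\gamma_k}.
\end{equation}
\end{lemma}

\begin{proof}
With $w_0=0$ we have $w_kp^k=w_kg^k-w_kd^k+w_{k-1}d^{k-1}$. Hence
\[
\sum_{k=1}^nw_k\ip{p^k}{z^k-x^*}=\sum_{k=1}^nw_k\ip{g^k}{z^k-x^*}+\sum_{k=1}^{n-1}w_k\ip{d^k}{z^{k+1}-z^k}-w_n\ip{d^n}{z^n-x^*}.
\]
Insert this in \eqref{eq:key} with $u=x^*$. Bound each term containing $d^k$ by
\[
w_k|\ip{d^k}y|\le\frac{\gamma_k}4\|y\|^2+\frac{w_k^2}{\gamma_k}\|d^k\|^2 .
\]
Then write $g^k=\bar g^k+\xi^k$ and apply Lemma~\ref{lem:F}. Since $\tau_1=1$, we have $z^1=x^1$. Discarding non-positive terms gives
\begin{align*}
W_n\Delta_n+\frac{\gamma_n}4\|z^n-x^*\|^2\le{}&\frac{\gamma_1R^2}2+\sum_{k=1}^{n-1}\frac{\gamma_{k+1}-\gamma_k-\mu w_k}2\|x^k-x^*\|^2-\sum_{k=1}^nw_k\ip{\xi^k}{z^k-x^*}\\
&+\sum_{k=1}^n\Big(\frac{w_k^2}{\gamma_k}\|d^k\|^2-W_{k-1}B_k\Big)-\frac{\gamma_1}2\|x^1-x^0\|^2 .
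\end{align*}
Now
\[
\|d^k\|^2\le2\|\nabla F_0(x^k)-\nabla F_0(x^{k-1})\|^2+4\|e^k\|^2+4\|e^{k-1}\|^2 .
\]
For $k\ge2$, the first term contributes at most $4Lw_k^2B_k/\gamma_k\le W_{k-1}B_k$. For $k=1$, it contributes at most
\[
\frac{2L^2w_1^2}{\gamma_1}\|x^1-x^0\|^2\le\frac{\gamma_1}2\|x^1-x^0\|^2 .
\]
This proves \eqref{eq:master}, and hence $Y_n\ge0$.

Finally, $z^k$ is $\mathcal F_k$-measurable and $\E[\xi^k\mid\mathcal F_k]=0$. Thus the last sum in $Y_n$ is a martingale, while the other terms are non-decreasing in $n$. The remaining claims follow from Assumption~\ref{as:oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:convex} (Convex case)}

Here $w_k=k$ and $W_k=k(k+1)/2$. For $k\ge2$ we have $4Lw_k^2/W_{k-1}=8Lk/(k-1)\le16L$, so \eqref{eq:stab} holds. Apply Lemma~\ref{lem:master} with $\mu=0$.

Since $R\le D$, the first two terms of \eqref{eq:EY} sum to at most $8LR^2+2\sigma Dn^{3/2}$. The third is at most $2\sigma D\sum_{k\le n}\sqrt k\le2\sigma Dn^{3/2}$. Therefore
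\begin{equation}\label{eq:EYconvex}
\E Y_n\le8LR^2+4\sigma Dn^{3/2}\le\gamma_nD^2 .
\end{equation}
Divide the first inequality by $W_n\ge n^2/2$ and use \eqref{eq:master}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:strong} (Strongly convex case)}

Let $t_k=2/(6\sqrt\kappa+(k-k_0)_+)$ for $k\ge1$. Then $\tau_k=t_k\le1/3$ for $k\ge2$, and for these $k$,
\[
\frac{w_k}{W_{k-1}}=\frac{t_k}{1-t_k}\le\frac32t_k\le\frac1{2\sqrt\kappa}.
\]
Hence $4Lw_k^2\le\mu W_{k-1}^2\le\gamma_kW_{k-1}$. As $\gamma_1=2L$, condition \eqref{eq:stab} holds. Also $\gamma_{k+1}-\gamma_k=\mu w_k$, so the term containing $D$ vanishes.

For $k\ge2$, we have $1/t_k-1/t_{k-1}\le1/2$ and $t_{k-1}\ge t_k$. Therefore
\[
t_kW_k-t_{k-1}W_{k-1}=t_kt_{k-1}W_k\Big(1+\frac1{t_{k-1}}-\frac1{t_k}\Big)\ge\frac{t_k^2W_k}2 .
\]
It follows that
\[
\frac{w_k^2}{\gamma_k}\le\frac{w_k^2}{\mu W_{k-1}}\le\frac{3t_k^2W_k}{2\mu}\le\frac3\mu\big(t_kW_k-t_{k-1}W_{k-1}\big).
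\]
Since $w_1^2/\gamma_1=1/(2L)\le3t_1W_1/\mu$, we get $\sum_{k\le n}w_k^2/\gamma_k\le3t_nW_n/\mu$. Lemma~\ref{lem:master} now gives
\[
\E\Delta_n\le\frac{LR^2}{W_n}+\frac{24\sigma^2t_n}\mu .
\]
Finally, $1/W_n=\prod_{k=2}^n(1-t_k)\le\exp\big(-(\min\{n,k_0\}-1)/(3\sqrt\kappa)\big)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:plain} (The uncorrected method)}

Apply Lemma~\ref{lem:key} with $n+1$ in place of $n$, with $u=x^*$ and $p^{k+1}=g^k$. Young's inequality gives
\[
(k+1)\ip{g^k}{z^k-z^{k+1}}\le\frac{\gamma_k}2\|z^{k+1}-z^k\|^2+\frac{(k+1)^2}{2\gamma_k}\|g^k\|^2 .
\]
Hence
\[
\sum_{k=0}^n(k+1)\ip{g^k}{z^k-x^*}\le\frac{\gamma_1R^2}2+\sum_{k=1}^n\frac{\gamma_{k+1}-\gamma_k}2\|x^k-x^*\|^2+\sum_{k=0}^n\frac{(k+1)^2}{2\gamma_k}\|g^k\|^2 .
\]

For $k\ge1$, Lemma~\ref{lem:F} divided by $w_k=k$ gives
\[
\ip{\bar g^k}{z^k-x^*}\ge\frac{k+1}2\Delta_k-\frac{k-1}2\Delta_{k-1}+\frac\mu2\|x^k-x^*\|^2 .
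\]
For $k=0$ the left side is at least $\mu R^2/2$. Multiply by $k+1$ and sum. For $1\le k<n$, the coefficient of $\Delta_k$ is $((k+1)^2-k(k+2))/2=1/2$, so these terms can be dropped. Taking expectations yields
\[
\frac{(n+1)^2}2\E\Delta_n\le\frac{\gamma_1-\mu}2R^2+\sum_{k=1}^n\frac{\gamma_{k+1}-\gamma_k-\mu(k+1)}2\E\|x^k-x^*\|^2+\sigma^2\sum_{k=0}^n\frac{(k+1)^2}{2\gamma_k}.
\]

In case a), take $\mu=0$. The right side is at most
\[
\frac{\sigma D}2\big((n+2)^{3/2}+(n+1)^{3/2}\big)\le\frac32\sigma D(n+1)^{3/2}.
\]
In case b), the first two terms vanish and $(k+1)^2/(2\gamma_k)\le2/\mu$ for all $k\ge0$. The right side is then at most $2\sigma^2(n+1)/\mu$. Both claims follow. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:library} (Constant parameters)}

Let $g^k=\nabla F(x^k)$, $g^{-1}=0$, $\omega=1-\theta$ and $h^k=\omega(g^{k-1}+\theta b^k)$. Direct substitution shows that the recursion is Algorithm~\ref{alg:main} with $\omega_k=\omega$, $\alpha_k=\eta/\omega$ and $\beta_k=\theta$. These parameters satisfy \eqref{eq:param}--\eqref{eq:rec} with
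\[
W_k=(1-\tau)^{-k},\quad w_k=\tau W_k,\quad Q_k=\frac{w_k}\omega,\quad q_k=(1-\tau)Q_k\quad(k\ge0),
\]
and $\gamma_k=\mu W_{k-1}/2$ for $k\ge1$. Since $r$ is an indicator function, Lemma~\ref{lem:key} applies. So does Lemma~\ref{lem:F}, whose proof does not use $W_0=0$.

Because $\theta w_k=(1-\tau)w_{k-1}$ and $d^0=g^0$,
\begin{align*}
\sum_{k=1}^nw_k\ip{p^k}{z^k-x^*}={}&\sum_{k=1}^nw_k\ip{g^k}{z^k-x^*}+(1-\tau)\tau\ip{g^0}{z^1-x^*}-w_n\ip{d^n}{z^n-x^*}\\
&+\sum_{k=1}^{n-1}w_k\ip{d^k}{z^{k+1}-z^k-\tau(z^{k+1}-x^*)} .
\end{align*}
By convexity and smoothness,
\[
\tau\ip{g^0}{z^1-x^*}=\tau\ip{g^0}{x^0-x^*}+\ip{g^0}{x^1-x^0}\ge-\Delta_0-\frac L2\|x^1-x^0\|^2 .
\]
The last square is absorbed by the term $\frac{\gamma_0}2\|z^1-z^0\|^2=\frac{9L}4\|x^1-x^0\|^2$ in \eqref{eq:key}.

For $k\ge1$ we have $\gamma_{k+1}-\gamma_k=\mu w_k/2$ and
\[
\|x^k-x^*\|^2+\|z^{k+1}-x^k\|^2\ge\tfrac12\|z^{k+1}-x^*\|^2 .
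\]
Lemmas~\ref{lem:key} and~\ref{lem:F} therefore give
\begin{align*}
W_n\Delta_n\le{}&2\Delta_0+\frac{\mu R^2}4-\sum_{k=1}^n\frac{W_{k-1}}{2L}\|d^k\|^2
+\Big[w_n\ip{d^n}{z^n-x^*}-\frac{\gamma_n}2\|z^n-x^*\|^2\Big]\\
&+\sum_{k=1}^{n-1}\Big[w_k\ip{d^k}{z^k-z^{k+1}}-\frac{\gamma_k}2\|z^{k+1}-z^k\|^2\Big]\\
&+\sum_{k=1}^{n-1}\Big[\tau w_k\ip{d^k}{z^{k+1}-x^*}-\frac{\mu w_k}8\|z^{k+1}-x^*\|^2\Big].
\end{align*}
By Young's inequality, the brackets containing $d^k$ contribute at most $\|d^k\|^2$ times
\[
\frac{w_k^2}{2\gamma_k}+\frac{2\tau^2w_k}\mu=\frac{\tau^2W_{k-1}}\mu\Big(\frac1{(1-\tau)^2}+\frac{2\tau}{1-\tau}\Big)\le\frac{13\,W_{k-1}}{36L}\le\frac{W_{k-1}}{2L}.
\]
Here we used $\tau\le1/3$ and $\tau^2/\mu=1/(9L)$. Thus $W_n\Delta_n\le2\Delta_0+\mu R^2/4$. Strong convexity gives $\mu R^2/2\le\Delta_0$, so $W_n\Delta_n\le3\Delta_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:ident} (Identification)}

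Since $s^k\in\partial r(x^k)$, it suffices to control
\[
s^k+\nabla F(x^*)=(h^k+s^k)-\big(h^k-\nabla F(x^*)\big).
\]
Below, $C$ denotes absolute constants. Fix $N\ge2$, consider $N\le k\le2N$, and put $Y^*=\max_{0\le i\le2N}Y_i$. Doob's maximal inequality and \eqref{eq:EYconvex} give
\begin{equation}\label{eq:doob}
\Pr(Y^*\ge t)\le\gamma_{2N}D^2/t\qquad(t>0).
\end{equation}

We first bound $h^k+s^k$. By \eqref{eq:id1}, \eqref{eq:master} and $Q_k\ge k^2/4$,
\begin{equation}\label{eq:first}
\|h^k+s^k\|\le\frac{\gamma_k}{Q_k}\big(D+\|z^k-x^*\|\big)\le\frac4{N^2}\Big(\gamma_{2N}D+2\sqrt{\gamma_{2N}Y^*}\Big).
\end{equation}

Next let $a^i=\nabla F(x^i)-\nabla F(x^*)$. Since $-\nabla F(x^*)\in\partial r(x^*)$,
\[
\Delta_i\ge F(x^i)-F(x^*)-\ip{\nabla F(x^*)}{x^i-x^*}.
\]
So \eqref{eq:coco} and \eqref{eq:master} give $\|a^i\|^2\le2LY^*/W_i$ for $1\le i\le2N$. Also $\|a^0\|^2\le L^2R^2\le LY_0$. Hence
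\begin{equation}\label{eq:a}
\|a^i\|\le\frac{C\sqrt{LY^*}}{i+2}\qquad(0\le i\le2N).
\end{equation}

For $j\ge2$ we have $W_{j-1}q_{j-1}=W_{j-2}Q_{j-1}$. Multiplying \eqref{eq:id2} at index $j$ by $W_{j-1}$ and summing gives
\[
W_{k-1}Q_kh^k=\sum_{j=2}^kW_{j-1}w_jp^j .
\]
In the same way, $W_{k-1}Q_k=\sum_{j=2}^kW_{j-1}w_j$. Since $w_jp^j=(2j-1)g^{j-1}-(j-1)g^{j-2}$, we obtain
\[
h^k-\nabla F(x^*)=\frac1{W_{k-1}Q_k}\sum_{j=2}^kW_{j-1}\Big[(2j-1)(a^{j-1}+\xi^{j-1})-(j-1)(a^{j-2}+\xi^{j-2})\Big].
\]
The coefficients in the $j$th term are at most $j^3$, and $W_{k-1}Q_k\ge k^4/12$. By \eqref{eq:a}, the terms containing $a^i$ have total norm at most $C\sqrt{LY^*}/N$.

Before normalization, the terms containing $\xi^i$ form two martingales in $k$. Each has second moment at most $\sigma^2(2N)^7$. Let $Z$ be the largest norm of their normalized contribution over $N\le k\le2N$. Doob's $L^2$ inequality gives $\E Z^2\le C\sigma^2/N$.

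Together with \eqref{eq:first}, these estimates give
\[
\max_{N\le k\le2N}\|s^k+\nabla F(x^*)\|^2\le C\Big[\Big(\frac L{N^2}+\frac{\gamma_{2N}}{N^4}\Big)Y^*+\frac{\gamma_{2N}^2D^2}{N^4}+Z^2\Big].
\]
If $x^k\notin\M$ for some $k$ in this range, the left side is at least $\delta^2$. One of the three terms in the bracket is then at least $\delta^2/(3C)$. Apply \eqref{eq:doob} to the first term and Markov's inequality to the other two. The event has probability at most
\[
\frac C{\delta^2}\Big(\frac{L\gamma_{2N}D^2}{N^2}+\frac{\gamma_{2N}^2D^2}{N^4}+\frac{\sigma^2}N\Big)
\le\frac C{\delta^2}\Big(\frac{L^2D^2}{N^2}+\frac{L\sigma D}{\sqrt N}+\frac{\sigma^2}N\Big).
\]
Summing over $N=n,2n,4n,\dots$ proves \eqref{eq:ident}. Letting $n\to\infty$ gives the almost sure statement. The bound on the time follows because $\sigma^2/\delta^2\le L^2D^2\sigma^2/\delta^4$ when $\delta\le LD$. \hfill$\blacksquare$

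\subsection{Proof of Theorem~\ref{th:lower} (Lower bound for identification)}

Write $x$ and $y$ for the variables of the two agents. In both constructions, $\X_1$ is the ball of radius $D/3$ centred at the origin, and $\X_2=[-b,b]$ with $b\le D/12$. Thus $\X$ has diameter at most $D$. A hidden sign $\vartheta\in\{-1,1\}$ determines the optimal endpoint of $\X_2$.

\emph{The first bound.} We attach the second agent to the end of Nesterov's quadratic chain \cite{Nesterov}, and use a resisting oracle \cite{NY}. Let
\[
b=\frac{6\delta}L,\qquad N=\Big\lfloor\frac{LD}{72\delta}\Big\rfloor\ge1 .
\]
For orthonormal $u_1,\dots,u_N\in\R^{2N}$, put $t_0=4b\sqrt N$ and $t_i=\ip{u_i}x$, and define
\[
F^{\vartheta}(x,y)=\frac L{12}\Big[\sum_{i=1}^N(t_i-t_{i-1})^2+\Big(\frac{t_N}{\sqrt N}+\vartheta y-b\Big)_+^2\Big].
\]
This function is convex, and its gradient has Lipschitz constant at most $(L/6)(4+2)=L$.

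Let $v=t_N/\sqrt N$. On $\X$, the bracket is at least
\[
(4b-v)^2+(v+\vartheta y-b)_+^2\ \ge\ (4b-v)^2+(v-2b)_+^2\ \ge\ 2b^2 .
\]
Equality holds throughout exactly when $v=3b$, $y=-\vartheta b$, and $t_0,\dots,t_N$ form an arithmetic progression. The corresponding point $x=\sum_{i=1}^Nt_iu_i$ is feasible, since its norm is at most $4bN\le D/3$. Thus every minimizer has $y^*=-\vartheta b$ and $\partial_yF^\vartheta=\vartheta Lb/6=\vartheta\delta$.

Suppose that the method makes at most $N$ queries. We may pad their number to $N$. The oracle returns exact gradients. After the $j$th query, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the $x$-components of the first $j$ queries. This imposes at most $2N-1$ linear conditions, so it is possible.

At the $j$th query we then have $t_i=0$ for all $i\ge j$. The gradient of the chain therefore depends only on $u_1,\dots,u_j$. The last term has zero gradient, because $t_N=0$ and $\vartheta y\le b$. So the answers are well defined and are the same for both signs. The output is wrong for one sign. Hence $n\ge N+1>LD/(72\delta)$.

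\emph{The second bound.} Assume $\sigma>0$. We use the classical two-point testing argument. Let $x$ be a scalar, $b=2\delta/L$ and $\varepsilon=12\delta/(LD)\le1$. Define
\[
F^\vartheta(x,y)=\frac L4(y+\varepsilon x)^2-\vartheta\varepsilon\delta x,\qquad
f\big((x,y),\zeta\big)=F^\vartheta(x,y)+\sigma\zeta x,
\]
where $\zeta$ is standard normal. The function $F^\vartheta$ is convex, and its gradient has Lipschitz constant $L(1+\varepsilon^2)/2\le L$.

With $t=y+\varepsilon x$ we have $F^\vartheta=\frac L4t^2-\vartheta\delta t+\vartheta\delta y$. The unique minimizer therefore has $t=\vartheta b$, $y^*=-\vartheta b$ and $x^*=2\vartheta b/\varepsilon=\vartheta D/3$. At this point $\partial_yF^\vartheta=\vartheta\delta$.

Each sample function is determined by one normal variable with mean $-\vartheta\varepsilon\delta$ and variance $\sigma^2$. For $n$ samples, the Kullback--Leibler divergence between the two signs is
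\[
\frac{2n\varepsilon^2\delta^2}{\sigma^2}=\frac{288\,n\delta^4}{L^2D^2\sigma^2}.
\]
Success with probability $3/4$ under both signs requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. This gives $n\ge L^2D^2\sigma^2/(576\,\delta^4)$, also for randomized methods that observe entire sample functions. \hfill$\blacksquare$

\end{document}
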